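# On Teaching Generic Octagons and Rigidity in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

A teacher who conveys an octagon by examples must show a point on each of its faces. A hyperbox needs only two such points, since each of two opposite corners lies on as many faces as dimension counting permits. In this paper, we ask whether every template of octagonal constraints admits bounds that are this economical and free of numerical coincidences. For difference constraints, this leads to a question in rigidity theory that, to our knowledge, is open for every $k\ge3$: is a simple graph infinitesimally rigid in some placement in $\ell_\infty^k$ whenever it contains $k$ edge-disjoint spanning trees? We prove two asymptotic forms of this statement. First, every simple graph has a placement in $\ell_\infty^k$ whose rigidity matrix attains a $1-O(k^{-1/3})$ fraction of the predicted rank. Second, every simple graph of arboricity $a$ and maximum degree $\Delta$ has a placement with independent edge constraints in dimension $a+O(a^{2/3}\log^{1/3}(2\Delta))$. This is asymptotically optimal when $\log\Delta=o(a)$. Both results extend to all symmetric octagonal templates. The exact rigidity question remains open. We also show that the hardest octagons in $d$ variables need $d^2+O(1)$ positive examples for the learner that returns the tightest fit.

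## 1 Problem Definition

In formal inductive synthesis, a learner builds a program from examples supplied by an oracle. Jha and Seshia [10] showed that the teaching dimension of Goldman and Kearns [8] bounds the number of counterexamples from below. Jha, Seshia and Zhu [11] then considered octagons [14]. They announced that a minimum teaching set has size $|V_{moc}|+|F|$, where $F$ is the set of faces and $V_{moc}$ is a smallest set of vertices touching every active hyperplane. They evaluated $|V_{moc}|$ only for hyperboxes, and suggested the study of teachers who know the learning algorithm.

These two matters are connected, because $|V_{moc}|$ is the cost of teaching one natural learner. We work over the reals and do not rely on the formula of [11].

**Definition 1.1** *A template $E$ is a nonempty set of pairwise non-proportional linear forms on $\mathbb R^d$, each of type $x_u-x_v$, $x_u+x_v$ (with $u\ne v$) or $x_u$. An $E$-octagon is a nonempty set*
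$$P=\{x : T(x)\le c_T \text{ for all } T\in\pm E\}.$$
*Given positive examples $Y$, the closure learner returns the smallest $E$-octagon containing $Y$. We write $\tau(P)$ for the least size of a set $Y$ on which it returns $P$.*

Thus $Y\subseteq P$ teaches $P$ exactly when every $T\in\pm E$ attains its maximum over $P$ at a point of $Y$. If $P$ is bounded and all its bounds are attained, then $\tau(P)=|V_{moc}|$.

Numerical coincidences can make $\tau$ small. Any two points generate an octagon with $\tau\le2$, whatever the template. Without coincidences, the constraints that are tight at a single point are linearly independent, and counting gives a lower bound on $\tau$. Our main problem is whether this bound can be attained.

Suppose that $E$ consists of the forms $x_u-x_v$ for the edges $uv$ of a simple graph. Then $k$ examples $p_1,\dots,p_k$ place each vertex $v$ at the point $(p_1(v),\dots,p_k(v))$ of $\ell_\infty^k$. Colour each edge by the coordinate that realizes its length, assuming this coordinate is unique. The *rigidity matrix* is the derivative of the vector of edge lengths. It is block diagonal, with the incidence matrix of one colour class in each block. Its rows are independent exactly when every colour class is a forest. The placement is infinitesimally rigid exactly when every colour class is connected and spanning [12, 13].

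Rigidity therefore requires $k$ edge-disjoint spanning trees. Kitson and Power [13] and Kitson [12] proved the converse in the plane. Dewar and Kitson [5] treated certain cylindrical norms in dimension three. The difficulty for $\ell_\infty^k$ is that the colours cannot be chosen freely, since they must all come from one placement. The only general bound we know comes from inserting vertices one at a time, and gives independence in dimension about twice the arboricity. The companion problem in which the edge lengths are prescribed is that of isometric embedding into $\ell_\infty^k$; see [15].

In the next section, we remove the factor of two asymptotically. Section 3 treats the worst case of $\tau$.

## 2 Teaching Generic Octagons

Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

**Definition 2.1** *The density of a template is $a=\max_{\emptyset\ne D\subseteq E}|D|/\operatorname{rank}D$. Its degree $\Delta$ is the largest number of forms containing one variable. An $E$-octagon is generic if its $2|E|$ bounds $c_T$ are all attained and are linearly independent over $\mathbb Q$.*

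By Edmonds' theorem [6], $\lceil a\rceil$ is the least number of linearly independent sets that cover $E$. For a graph, this is the arboricity. We use two simple facts:

- Any set $W$ of variables supports at most $a|W|$ forms.
- We have $1\le a\le2\Delta$, because any $D\subseteq E$ contains at least $|D|/(2\Delta)$ forms on pairwise disjoint sets of variables.

**Definition 2.2** *Given points $p_1,\dots,p_k\in\mathbb R^d$, a form $S$ is assigned to $p_i$ if $S(p_i)\neq0$ and $|S(p_i)|>|S(p_j)|$ for all $j\ne i$. A set of forms is $k$-independent if there are $k$ points such that every form is assigned, and the forms assigned to each point are linearly independent. Let $r_k(E)$ be the largest size of a $k$-independent subset of $E$. Let $R_k(E)$ be the largest size of a union of $k$ linearly independent subsets of $E$.*

Adding zero points shows that $k$-independence is preserved when $k$ increases. Clearly $r_k\le R_k$. For a graph, $r_k$ is the largest rank of its rigidity matrix in $\ell_\infty^k$, and the rigidity question of Section 1 amounts to asking whether $r_k=R_k$ always holds. Our main results are as follows.

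**Theorem 2.1** *Every template of density $a$ and degree $\Delta$ is $k$-independent for some*
$$k\le a+C\,a^{2/3}\ln^{1/3}(2\Delta).$$

**Theorem 2.2** *For every template $E$, of any degree, and every $k\ge1$,*
$$r_k(E)\ge(1-Ck^{-1/3})\,R_k(E).$$

**Corollary 2.3** *Every generic $E$-octagon satisfies $\tau(P)\ge2a$. There is a nonempty open set of bound vectors, including generic ones, for which all bounds are attained and*
$$\tau(P)\le 2a+O\big(a^{2/3}\ln^{1/3}(2\Delta)\big).$$

For hyperboxes we have $a=1$, and $2a$ counts the two corners used by Goldman and Kearns [8]. The corollary shows that the same count is asymptotically attainable for every family of templates with $\log(2\Delta)=o(a)$.

The construction has two scales. At the coarse scale, the variables are random points on a circle, and the forms are grouped by the directions of the corresponding chords. Grouping by parallel chords goes back to Walecki's decomposition of the complete graph. At the fine scale, each group is coloured by inserting variables one at a time.

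Insertion normally loses a factor of two, since early variables have too few earlier neighbours and late variables have too many. Here each group joins only variables at nearly the same angle from its own axis. We sweep through these angles, with a suitable delay for each variable, and this balances the load everywhere except at the ends of the sweep. Two extra groups absorb the overloaded end. Our use of the local lemma follows the work of Alon, McDiarmid and Reed on star arboricity [1].

### 2.1 Refining a coarse assignment

Call a set of forms *$k$-degenerate* if the variables can be ordered so that each is the last variable of at most $k$ of the forms.

**Lemma 2.4** *Suppose that every form of $E$ is assigned to one of the points $q_1,\dots,q_n$, and that the forms assigned to $q_g$ are $k_g$-degenerate, where $k_g\ge1$ is an integer. Then $E$ is $(k_1+\dots+k_n)$-independent.*

*Proof.* Fix $g$, put $k=k_g$, and take an order of the variables that witnesses degeneracy. Change the signs of the forms assigned to $q_g$ so that $S(q_g)>0$. We construct $y_1,\dots,y_k\in\mathbb R^d$ with two properties:

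1. For each of these forms, $S(y_i)$ has a unique maximizing index $i(S)$.
2. Forms with the same last variable have different indices $i(S)$.

We choose the numbers $y_1(v),\dots,y_k(v)$ for one variable $v$ at a time, keeping all chosen numbers linearly independent over $\mathbb Q$.

A form with last variable $v$ is $S=\pm x_v+S'$, where $S'$ is zero or a signed earlier variable. Split these forms into $A_+$ and $A_-$ according to the sign of $x_v$. Choose disjoint sets $I_+,I_-\subseteq\{1,\dots,k\}$ with $|I_\pm|=|A_\pm|$.

Give a bijection $f:A_+\to I_+$ the weight $\sum_{S\in A_+}S'(y_{f(S)})$. The forms $S'$ are distinct, so rational independence implies that distinct bijections have distinct weights. Let $f$ have maximum weight, and write $S_i=f^{-1}(i)$. Consider the system
$$\beta_j-\beta_i<S_i'(y_i)-S_i'(y_j)\qquad(i\ne j\in I_+).$$
Along any directed cycle, the right-hand sides sum to the weight of $f$ minus the weight of another bijection, which is positive. The usual shortest-path criterion for difference constraints therefore gives a solution. Define $\beta_i$ for $i\in I_-$ in the same way, using $A_-$.

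For a large number $B$, set
$$y_i(v)=\begin{cases}B+\beta_i,&i\in I_+,\\-B-\beta_i,&i\in I_-,\\0,&\text{otherwise.}\end{cases}$$
If $S\in A_\pm$, then $S(y_i)=B+\beta_i+S'(y_i)$ for $i\in I_\pm$, and the other values stay bounded above as $B$ grows. So the unique maximizing index is the one given by the bijection. All the required inequalities are strict, and a small perturbation restores rational independence. This completes the construction.

Now replace each $q_g$ by its $k_g$ points $q_g+\varepsilon y_i$. For small $\varepsilon>0$, a form $S$ formerly assigned to $q_g$ is assigned to $q_g+\varepsilon y_{i(S)}$. Forms assigned to the same new point have different last variables, so they are linearly independent. ∎

Every nonempty set $W$ of variables contains one that occurs in at most $2a$ of the forms supported on $W$. Repeatedly putting such a variable last shows that $E$ is $\lfloor2a\rfloor$-degenerate. Applying Lemma 2.4 to a single point at which no form vanishes, we obtain the basic bound:
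$$E\text{ is }\lfloor2a\rfloor\text{-independent.}\tag{1}$$

### 2.2 Balancing the variables

Let $E_2$ be the set of two-variable forms in $E$, and let $E_2(u)$ consist of those containing $x_u$. In a sum over $S\in E_2(u)$, the letter $v$ denotes the other variable of $S$. Define
$$\rho(t)=\min\{1,\max\{0,(1+t)/2\}\},$$
so that $\rho(t)+\rho(-t)=1$. The next lemma is a smoothed form of Hakimi's orientation theorem [9]. It supplies the delays for the sweep.

**Lemma 2.5** *Put $b=a+1$. There is $\lambda\in\mathbb R^d$ such that, for every variable $u$,*
$$\sum_{S\in E_2(u)}\rho(\lambda_u-\lambda_v)\le b.$$

*Proof.* Let $\Psi(t)=(t^2+1)/4$ for $|t|\le1$ and $\Psi(t)=|t|/2$ otherwise. Then $\Psi$ is even, $\Psi'=\rho-\frac12$, and $\Psi(t)\ge|t|/2$. On the orthant $\lambda\le0$, consider
$$H(\lambda)=\sum_{S\in E_2}\Big(\Psi(\lambda_u-\lambda_v)+\frac{\lambda_u+\lambda_v}2\Big)-b\sum_w\lambda_w,$$
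where $u,v$ are the variables of $S$.

Put $W_t=\{w:-\lambda_w>t\}$. Since $W_t$ supports at most $a|W_t|$ forms,
$$\sum_{S\in E_2}\min(-\lambda_u,-\lambda_v)\le\int_0^\infty a|W_t|\,dt=a\|\lambda\|_1.$$
Each summand in the first sum of $H$ is at least $\max(\lambda_u,\lambda_v)$. Hence $H(\lambda)\ge(b-a)\|\lambda\|_1$, and $H$ attains a minimum on the orthant.

Decreasing any coordinate keeps us in the orthant. At the minimum we therefore have
$$0\ge\frac{\partial H}{\partial\lambda_u}=\sum_{S\in E_2(u)}\rho(\lambda_u-\lambda_v)-b.\qquad∎$$

### 2.3 The circle construction

Fix $\lambda$ as in Lemma 2.5 and an odd integer $m\ge9$. Put $K=3m$, $\eta=\pi/K$, and $\theta_g=g\eta$ for $g=1,\dots,K$. Choose independent uniform angles $\varphi_v\in\mathbb R/2\pi\mathbb Z$. Define $K$ *main points* $q_g$ and two *extra points* $q',q''$ by
$$q_g(v)=\cos(\varphi_v-\theta_g),\qquad q'(v)=\tfrac3m\cos(m\varphi_v),\qquad q''(v)=\tfrac3m\sin(m\varphi_v).$$
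These $K+2$ functions of $\varphi_v$ are pairwise non-proportional trigonometric polynomials. So, with probability one, every form takes $K+2$ distinct nonzero absolute values at these points. We assume this from now on.

For $S\in E_2(u)$, put $\psi=\varphi_v$ if $S$ is a difference, and $\psi=\varphi_v+\pi$ if $S$ is a sum. Let $\delta\in[0,\pi]$ be the angular distance between $\varphi_u$ and $\psi$. It does not depend on which variable of $S$ is called $u$. Call $S$ *short* if $\delta<4\pi/m$.

Let $\xi_g\in(-\pi,\pi]$ be congruent to $\varphi_u+\psi-2\theta_g-\pi$ modulo $2\pi$. The formula for a difference of cosines gives
$$|S(q_g)|=2\sin(\delta/2)\cos(\xi_g/2).\tag{2}$$
Since $m$ is odd, we also have
$$\sqrt{S(q')^2+S(q'')^2}=\tfrac6m\,|\sin(m\delta/2)|.\tag{3}$$

**Lemma 2.6** *If $S\in E_2$ is assigned to a main point $q_g$, then $|\xi_g|<\eta$ and $\delta>3\eta$. If it is assigned to an extra point, then it is short.*

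*Proof.* The angles $\xi_g$ are spaced $2\eta$ apart around the circle. By (2), a strict maximum among the main points has $|\xi_g|<\eta$.

Suppose that $0<\delta\le3\eta=\pi/m$. Then (3) is at least $6\delta/\pi$. So one of $|S(q')|$ and $|S(q'')|$ is at least $6\delta/(\pi\sqrt2)>\delta$, whereas (2) is at most $\delta$. Such a form is not assigned to a main point.

Finally, if $S$ is assigned to an extra point, then
$$\tfrac6m>2\sin(\delta/2)\cos(\eta/2)\ge\tfrac{2\delta}{\pi}\cdot\tfrac34,$$
which gives $\delta<4\pi/m$. ∎

Let $\|\alpha\|\in[0,\pi/2]$ denote the distance from $\alpha$ to $\pi\mathbb Z$, and put $h_g(u)=\|\varphi_u-\theta_g\|$. The *$g$-order* lists the variables by increasing value of
$$h_g(u)+\eta\lambda_u,$$
with ties broken arbitrarily.

Choose a sign $\sigma=\sigma_{u,g}$, depending only on $\varphi_u$ and $g$, such that $\varphi_u-\theta_g\equiv\sigma h_g(u)\pmod\pi$. Define
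$$X_{u,g}=\big|\{S\in E_2(u):\ |\xi_g|<\eta\ \text{ and }\ -\sigma\xi_g\le\eta(\lambda_u-\lambda_v)\}\big|,$$
$$Z_u=\sum_{S\in E_2(u),\ S\text{ short}}\rho(\lambda_u-\lambda_v).$$

**Lemma 2.7**

*(i) At most $X_{u,g}$ two-variable forms assigned to $q_g$ have $u$ as their last variable in the $g$-order.*

*(ii) The short forms are $\lfloor2\max_uZ_u\rfloor$-degenerate.*

*(iii) Conditional on $\varphi_u$, each of $X_{u,g}$ and $Z_u$ is a sum of independent random variables with values in $[0,1]$. Their conditional means are, respectively,*
$$\frac1K\sum_{S\in E_2(u)}\rho(\lambda_u-\lambda_v)\le\frac bK\qquad\text{and}\qquad\frac4m\sum_{S\in E_2(u)}\rho(\lambda_u-\lambda_v)\le\frac{4b}m.$$

*Proof.* (i) Let $S\in E_2(u)$ be assigned to $q_g$, and put $\alpha=\varphi_u-\theta_g$. By the definition of $\xi_g$,
$$\psi-\theta_g\equiv\pi-\alpha+\xi_g,\qquad\varphi_u-\psi\equiv2\alpha-\pi-\xi_g\pmod{2\pi}.$$
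We know that $|\xi_g|<\eta$. If $h_g(u)>\pi/2-\eta$, the second congruence gives $\delta<3\eta$, contrary to Lemma 2.6. Hence $h_g(u)\le\pi/2-\eta$, and so $|h_g(u)-\sigma\xi_g|\le\pi/2$. The first congruence now gives
$$h_g(v)=\|\alpha-\xi_g\|=|h_g(u)-\sigma\xi_g|\ge h_g(u)-\sigma\xi_g.$$
If $v$ precedes $u$, then $h_g(v)-h_g(u)\le\eta(\lambda_u-\lambda_v)$. Thus $S$ is counted by $X_{u,g}$.

(ii) The two weights that a short form contributes add up to one. So a set $W$ of variables supports at most $\sum_{u\in W}Z_u$ short forms. Now argue as for (1).

(iii) Group the terms by the other variable $v$. Conditional on $\varphi_u$, different groups are independent. A group has at most two forms, namely a sum and a difference. Their values of $\xi_g$ differ by $\pi$, and their values of $\delta$ add up to $\pi$. Since $m\ge9$, at most one of them contributes to $X_{u,g}$, and at most one contributes to $Z_u$.

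Given $\varphi_u$, the angle $\xi_g$ is uniform on the circle. The conditions defining $X_{u,g}$ confine it to an interval of length $2\eta\rho(\lambda_u-\lambda_v)$, which has probability $\rho(\lambda_u-\lambda_v)/K$. Similarly, $\delta$ is uniform on $[0,\pi]$, so a form is short with probability $4/m$. ∎

### 2.4 Proofs of the main results

We use two standard tools.

- **Bernstein's inequality** [3]. A sum of independent $[0,1]$-valued random variables with mean at most $\mu$ exceeds $\mu+\sqrt{2\mu t}+t$ with probability at most $e^{-t}$.
- **The local lemma** [2]. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $s$ of the others. If $ep(s+1)\le1$, then with positive probability none occurs.

*Proof of Theorem 2.1.* Put $L=\ln(2\Delta)$. If $L\ge a$, the result follows from (1). Assume that $L<a$, and let $m$ be the least odd integer that is at least $\max\{9,(a/L)^{1/3}\}$. Put
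$$t=\ln\big(e(K+1)(\Delta^2+1)\big),$$
$$X=\frac bK+\sqrt{\frac{2bt}K}+t,\qquad Z=\frac{4b}m+\sqrt{\frac{8bt}m}+t.$$
Since $a\le2\Delta$, we have $t=O(L)$.

Let $B_u$ be the event that $Z_u>Z$ or that $X_{u,g}>X$ for some $g$. By Lemma 2.7(iii) and Bernstein's inequality,
$$\Pr[B_u]\le(K+1)e^{-t}=\frac1{e(\Delta^2+1)}.$$
The event $B_u$ depends only on the angles of $u$ and of the variables that share a form with $u$. It is therefore mutually independent of all but at most $\Delta^2$ other events. By the local lemma, we can fix angles for which no $B_u$ occurs.

Each variable has at most one single-variable form. By Lemmas 2.6 and 2.7, the forms assigned to any main point are $(\lfloor X\rfloor+1)$-degenerate. Those assigned to either extra point are $(\lfloor2Z\rfloor+1)$-degenerate. Lemma 2.4 shows that $E$ is $k$-independent for some
$$k\le K(X+1)+2(2Z+1)=a+O\Big(\sqrt{amL}+mL+\frac am\Big).$$
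As $m=\Theta((a/L)^{1/3})$ and $L<a$, the error is $O(a^{2/3}L^{1/3})$. ∎

*Proof of Theorem 2.2.* By enlarging $C$, we may assume that $k$ exceeds any fixed constant. Replace $E$ by a largest union of $k$ linearly independent subsets. Then $|E|=R_k$ and $b\le k+1$.

Apply the circle construction with $m$ the least odd integer that is at least $\max\{9,k^{1/3}\}$. Put
$$\kappa=\lfloor k/K\rfloor-1=\Theta(k^{2/3}).$$
Delete all short forms and discard the two extra points. Every remaining form is assigned to a main point.

By Lemma 2.7(i), we can delete at most $(X_{u,g}-\kappa)_+$ further forms for each pair $(u,g)$ so that every class becomes $(\kappa+1)$-degenerate. Since $K(\kappa+1)\le k$, Lemma 2.4 shows that the surviving forms are $k$-independent.

It remains to bound the number of deletions. The expected number of short forms is at most $4|E|/m$. Fix $(u,g)$ and condition on $\varphi_u$. Then $X_{u,g}$ has a mean $\mu$ that does not depend on $\varphi_u$, and has variance at most $\mu$. Moreover, $\mu\le(k+1)/K\le\kappa+3$.

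If $\mu\le\kappa/2$, the inequality $(x-s)_+\le x^2/(4s)$ for $s>0$ gives
$$\mathbb E(X_{u,g}-\kappa)_+\le\frac{\mu}{4(\kappa-\mu)}\le\frac\mu{2\kappa}.$$
If $\mu>\kappa/2$, then
$$\mathbb E(X_{u,g}-\kappa)_+\le3+\sqrt\mu\le\frac{6\mu}\kappa+\mu\sqrt{\frac2\kappa}.$$
In both cases the expectation is at most $8\mu/\sqrt\kappa$.

Because $\rho(t)+\rho(-t)=1$, the means $\mu$ sum to $|E_2|$ over all pairs $(u,g)$. The expected number of deleted forms is therefore at most
$$\Big(\frac4m+\frac8{\sqrt\kappa}\Big)|E|=O(k^{-1/3})\,R_k,$$
and some choice of angles does at least this well. ∎

*Proof of Corollary 2.3.* Let $P$ be generic. Suppose that the members of $\pm E$ that are tight at some point are linearly dependent. Their coefficients are integers, so they satisfy a nontrivial rational relation. Evaluating it at that point gives a rational relation among the bounds, which is impossible.

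Hence, for any $D\subseteq E$, a single point attains at most $\operatorname{rank}D$ of the $2|D|$ bounds belonging to $\pm D$. It follows that $\tau(P)\ge2a$.

For the upper bound, take points $p_1,\dots,p_k$ from Theorem 2.1 and set
$$c^0_S=c^0_{-S}=\max_i|S(p_i)|.$$
The $2k$ points $\pm p_i$ satisfy all these bounds, and each bound is tight at one of them. At each point, the tight constraints are linearly independent.

For every $c$ sufficiently close to $c^0$, we can therefore move each point slightly so that its tight constraints remain tight and its other constraints remain strict. The resulting $2k$ points teach the octagon with bounds $c$. Rationally independent vectors are dense, so this neighbourhood contains generic bounds. ∎

## 3 Teaching the Hardest Octagons

We now consider the full template, which has $d^2$ forms. It is the disjoint union of the $d$ bases
$$\{x_u\}\cup\{x_u+x_v:v>u\}\cup\{x_u-x_v:v<u\},\qquad u=1,\dots,d,$$
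so its density is $d$. By Corollary 2.3, its easiest generic octagons have $\tau=(2+o(1))d$. The hardest ones need far more examples.

**Theorem 3.1** *For the full template in $d\ge2$ variables, every octagon satisfies $\tau(P)\le d^2+2$. Some generic octagon with $2d^2$ faces satisfies $\tau(P)\ge d^2-1$.*

Consequently, the maximum of the expression $|V_{moc}|+|F|$ from [11] lies between $3d^2-1$ and $3d^2+2$. The proof adapts the induction of Erdős, Goodman and Pósa [7], whose tropical version is due to Cartwright and Chan [4].

*Proof.* In this proof, indices range over the $2d$ *literals* $\pm1,\dots,\pm d$, with $x_{-u}=-x_u$. Write $M(T)=\max_PT$ and
$$e_{uv}=M(x_u)+M(x_v)-M(x_u+x_v)\ge0.$$

We first show that if $u,v,w$ are distinct and $e_{vw}\le e_{uv}+e_{uw}$, then one point of $P$ maximizes $x_u$, $x_u+x_v$ and $x_u+x_w$ together. Set
$$z_u=M(x_u),\qquad z_v=M(x_u+x_v)-M(x_u),\qquad z_w=M(x_u+x_w)-M(x_u).$$
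We check that every signed sum of one or two of these numbers is at most the maximum of the corresponding form. Each of
$$\pm z_u,\quad\pm z_v,\quad\pm z_w,\quad\pm z_u\pm z_v,\quad\pm z_u\pm z_w,\quad\pm(z_v-z_w)$$
equals $M(T)-M(T')$, where $T-T'$ is the corresponding form. So it is at most $M(T-T')$, by subadditivity. For the two remaining sums, subadditivity and the hypothesis give
$$-z_v-z_w=M(2x_u)-M(x_u+x_v)-M(x_u+x_w)\le M(-x_v-x_w),$$
$$z_v+z_w=M(x_v)+M(x_w)-e_{uv}-e_{uw}\le M(x_v+x_w).$$

If two of the literals are opposite, these inequalities force their values to be opposite, so $z$ is a consistent assignment. By Fourier–Motzkin elimination, the projection of $P$ onto the variables involved is an octagon. It is therefore defined by the inequalities just checked, and $z$ extends to the required point of $P$.

Now start with all $2d$ literals. When $2j$ literals remain, choose a remaining pair $v\ne w$ with the least $e_{vw}$. Take one point maximizing $x_v+x_w$, and the point constructed above for each of the other $2j-2$ literals $u$. Then discard $v$ and $w$.

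In total, $\sum_{j=1}^d(2j-1)=d^2$ points maximize all the two-variable forms. The first round also maximizes $x_u$ for all but two literals $u$. Hence $\tau(P)\le d^2+2$.

For the lower bound, split the literals into two sides of size $d$, separating at most one opposite pair. Impose $x_u\le1$ for every literal. For $v\ne\pm u$, impose
$$x_u+x_v\le\begin{cases}1.9,&u,v\text{ on different sides},\\1.7,&u,v\text{ on the same side}.\end{cases}$$
Each of these $2d^2$ constraints defines a face. To see this, share its bound equally among its literals and set the other variables to zero; all other constraints are then strict.

There are at least $d^2-1$ constraints with bound $1.9$. If one of them is tight, both its literals have value at least $0.9$. If two were tight at the same point, two distinct literals on one side would have sum at least $1.8$. This is impossible, as their sum is either at most $1.7$ or identically zero. So $\tau\ge d^2-1$. The argument survives a small perturbation of the bounds, which can be chosen to make the octagon generic. ∎

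## 4 Future Work

Our results on rigidity are asymptotic. We have not proved that $r_k=R_k$ for any $k\ge3$. For a graph on $d$ vertices with $k$ edge-disjoint spanning trees, Theorem 2.2 may still leave $O(k^{2/3}d)$ of the $kd$ infinitesimal degrees of freedom.

A natural next step is to decide whether Theorem 2.1 needs any dependence on $\Delta$. The degree enters our proof through the local lemma, but we do not know whether dimension $(1+o(1))a$ suffices for arbitrary degrees. It would also be useful to learn whether the counting bound is nearly attainable for templates with three or more variables per constraint.

## References

[1] Noga Alon, Colin McDiarmid & Bruce Reed (1992): *Star arboricity*. Combinatorica 12(4), pp. 375–380.

[2] Noga Alon & Joel H. Spencer (2016): *The Probabilistic Method*, fourth edition. Wiley.

[3] Stéphane Boucheron, Gábor Lugosi & Pascal Massart (2013): *Concentration Inequalities*. Oxford University Press.

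[4] Dustin Cartwright & Melody Chan (2012): *Three notions of tropical rank for symmetric matrices*. Combinatorica 32(1), pp. 55–84.

[5] Sean Dewar & Derek Kitson (2023): *Rigid graphs in cylindrical normed spaces*. arXiv:2305.08421.

[6] Jack Edmonds (1965): *Minimum partition of a matroid into independent subsets*. Journal of Research of the National Bureau of Standards 69B, pp. 67–72.

[7] Paul Erdős, A. W. Goodman & Lajos Pósa (1966): *The representation of a graph by set intersections*. Canadian Journal of Mathematics 18, pp. 106–112.

[8] Sally A. Goldman & Michael J. Kearns (1995): *On the complexity of teaching*. Journal of Computer and System Sciences 50(1), pp. 20–31.

[9] S. Louis Hakimi (1965): *On the degrees of the vertices of a directed graph*. Journal of the Franklin Institute 279(4), pp. 290–308.

[10] Susmit Jha & Sanjit A. Seshia (2015): *A theory of formal synthesis via inductive learning*. arXiv:1505.03953.

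[11] Susmit Jha, Sanjit A. Seshia & Xiaojin Zhu (2016): *On the teaching dimension of octagons for formal synthesis*. Extended abstract submitted to SYNT 2016.

[12] Derek Kitson (2015): *Finite and infinitesimal rigidity with polyhedral norms*. Discrete & Computational Geometry 54. arXiv:1401.1336.

[13] Derek Kitson & Stephen C. Power (2014): *Infinitesimal rigidity for non-Euclidean bar-joint frameworks*. Bulletin of the London Mathematical Society 46. arXiv:1304.3385.

[14] Antoine Miné (2006): *The octagon abstract domain*. Higher-Order and Symbolic Computation 19(1), pp. 31–100.

[15] Fedor V. Petrov, Dmitri M. Stolyarov & Pavel B. Zatitskiy (2009): *On embeddings of finite metric spaces in $l_\infty^n$*. arXiv:0903.4355.
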